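\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Lc{{\cal L}}
\def\Ec{{\cal E}}
\def\eps{\varepsilon}
\def\ep{\hbox{ }\hfill$\Box$}

\begin{document}

\title{The rate of convergence to the liquid limit \\ for optimal investment with random discrete order flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor observes and trades $d$ risky assets, without short sales, only at the jumps of an independent Poisson process whose intensity is at least $n$. For one asset, Gassiat, Pham and S\^{\i}rbu proved that the optimal expected utility converges to that of continuous trading. We obtain the rate. Suppose that the log-prices form a L\'evy process, with exponential moments matching the growth of the utility. Then the loss is $O(n^{-1/2})$ for every increasing concave utility of power growth, and for every locally Lipschitz utility, concave or not, whose derivative has power growth. For concave utilities in a weighted H\"older class of order $s\in(1,2]$ the loss is $O(n^{-s/(s+1)})$. It is $O(n^{-s/2})$ if the small jumps have finite activity or a density bounded by a stable one. The bounds extend to characteristics that vary regularly in time. In a one-asset jump diffusion, we show that a concave utility attains the order $n^{-1/2}$, and that $n^{-s/2}$ is the exact worst-case order in each H\"older class.
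\end{abstract}

\vspace{5mm}

\noindent {\bf Key words:} illiquid market, Poisson trading times, optimal investment, rate of convergence, L\'evy process, dynamic programming.

\vspace{3mm}

\noindent {\bf MSC Classification (2020):} 91G10, 93E20, 60G51, 49L20.

\vspace{3mm}

\noindent {\bf JEL Classification:} G11, C61.

\newpage

\section{Introduction}

In a thin market a position can be changed only when a counterparty turns up, and the price is often known only at those moments. Continuous-time portfolio theory is then an approximation, and one would like to know the size of its error.

Gassiat, Pham and S\^{\i}rbu \cite{GPS} study a model of this situation. The returns of one risky asset have independent increments and may jump. Quotes arrive according to an independent inhomogeneous Poisson process, and the investor maximizes a general concave utility of terminal wealth. Their Theorem 4.1 says that, when the intensity grows on every time interval, the value converges to the value of the Merton problem without short sales. The proof uses the approximation theorem of Kardaras and Platen \cite{KP} and gives no rate.

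Poisson trading times were considered earlier by Rogers and Zane \cite{RZ}, Matsumoto \cite{M03,M06} and Pham and Tankov \cite{PT}. The high-intensity asymptotics in \cite{RZ,M03,M06} concern logarithmic or power utility in the Black--Scholes model, where wealth factors out of the problem. Temme \cite{T} proves convergence on deterministic grids for power utility in L\'evy models. Gang and Kim \cite{GK} study general utilities when random trading times are combined with transaction costs. The closest error bounds that require no smoothness of the value function come from numerical stochastic control. For controlled diffusions with Lipschitz data, Krylov \cite{K} showed that freezing the control on a grid of step $h$ costs $O(h^{1/6})$, and Jakobsen, Picarelli and Reisinger \cite{JPR} improved this to $O(h^{1/4})$. These two results cover neither jumps nor random dates. We know of no earlier rate for general utilities in the model of \cite{GPS}.

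In this paper we prove such a rate, for any number of assets and with no nondegeneracy assumption. Let the intensity be at least $n$. Let the log-prices be a L\'evy process with suitable exponential moments, or more generally satisfy Assumptions {\bf (HL)} and {\bf (HT)} below. For every utility allowed in \cite{GPS}, and also for nonconcave utilities in a weighted Lipschitz class, the loss is at most $Cn^{-1/2}$. For concave utilities with weighted H\"older regularity $s\in(1,2]$, it is at most $Cn^{-s/(s+1)}$. It is at most $Cn^{-s/2}$ under a condition on the small jumps that the usual parametric models satisfy. For an arbitrary order flow independent of prices we obtain the order $1/4$ in the mean waiting time, together with a convergence statement that contains Theorem 4.1 of \cite{GPS}.

The exponent $1/2$ cannot be improved. In a jump diffusion of the type considered in \cite{GPS}, the concave utility $\min(x,1)$ loses at least $cn^{-1/2}$. The reason is that the continuous trader holds exactly the amount that a jump would carry to her target, while the discrete trader misses this amount by a Brownian increment. It follows that $n^{-s/2}$ is the worst-case order in this model for each $s\in[1,2]$. For $s>1$ we do not know whether the condition on the small jumps is needed to reach that order.

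As in Krylov's method \cite{K}, we smooth the value function of the restricted problem to obtain an approximate supersolution of the continuous one. That method bounds the consistency error by a fourth derivative, which leads to the exponent $1/4$. Here the error is instead written as the generator applied to a nonnegative function, namely the cost of a suboptimal position. We choose a smoothing kernel that the generator multiplies by at most a fraction of $n$. The main part of the error is then absorbed by this cost, and only second derivatives remain.

Section 2 presents the market and the assumptions. Section 3 contains the dynamic programming equation and the estimates on its solution. The rates are proved in Section 4, and Section 5 gives the lower bounds.

\section{The market, the order flow and the strategies}

Fix a horizon $T<\infty$. Cash earns no interest, and the risky prices are $S^i=\exp(\ell^i)$, $1\le i\le d$. The process $\ell$ starts at $0$, has independent increments, and has generator
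\begin{align*}
\Lc_t\varphi(\zeta)={}&b_t\cdot\nabla\varphi(\zeta)+\tfrac12{\rm tr}\big(c_t\nabla^2\varphi(\zeta)\big)\\
&+\int\big[\varphi(\zeta+z)-\varphi(\zeta)-1_{\{|z|\le1\}}\,z\cdot\nabla\varphi(\zeta)\big]F_t(dz).
\end{align*}
The triplet $(b_t,c_t,F_t)$ is deterministic and measurable in $t$, and $c_t$ may be singular. We set the triplet to zero for $t>T$, so that prices are frozen after the horizon.

Two exponents $p,q\ge0$ will describe the growth of the utility at infinity and at zero. Put
\[
W(y)=e^{py}+e^{-qy},\qquad M(z)=1+\sum_{i=1}^d\big(e^{pz_i}+e^{-qz_i}\big),\qquad a=1+p+q .
\]
Then $W(y+\xi)\le W(y)e^{a|\xi|}$ and $M(\zeta+z)\le M(\zeta)M(z)$. The following assumption is in force throughout.

\vspace{2mm}

\noindent {\bf (HL)} \quad $\displaystyle \sup_t\Big(|b_t|+|c_t|+\int(|z|^2\wedge1)M(z)F_t(dz)\Big)<\infty$.

\vspace{2mm}

In Sections 2--4, the letter $C$ denotes constants that depend only on $T,d,p,q$ and the characteristics of $\ell$. For $\varphi\in C^2(\R^d)$ let
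\[
\|\varphi\|_M=\sup\,\big(|\varphi|+|\nabla\varphi|+|\nabla^2\varphi|\big)/M .
\]
By {\bf (HL)}, $|\Lc_t\varphi|\le C\|\varphi\|_M M$. We measure the time dependence of the model by
\begin{align*}
\delta(t,r)&=\sup\big\{|\Lc_t\varphi(0)-\Lc_r\varphi(0)|:\ \|\varphi\|_M\le1\big\},\\
\omega(n)&=\int_0^\infty\frac n2e^{-nr/2}\int_0^T\delta(t,t+r)\,dt\,dr ,
\end{align*}
and we write $\bar F(r)=\sup_tF_t(|z|>r)$. The rates require some regularity in time.

\vspace{2mm}

\noindent {\bf (HT)} \quad $\displaystyle\sup_{r>0}\frac1r\int_0^T\delta(t,t+r)\,dt<\infty$ \quad and \quad $\displaystyle\int_0^1r\bar F(r)\,dr<\infty$.

\begin{Remark}\label{remHT}{\rm
Assumption {\bf (HT)} implies $\omega(n)\le C/n$. Under {\bf (HL)} it holds for every L\'evy process. It also holds if $F_t=k(t)F$ and $b,c,k$ have bounded variation.

Under {\bf (HL)} alone we still have $\omega(n)\to0$. To see this, restrict $F_t$ to a large annulus and move its mass to a fine finite grid, leaving the compensating term of that annulus unchanged. This shows that the bounded map $t\mapsto\Lc_t(\cdot)(0)$ is a pointwise limit, in the norm dual to $\|\cdot\|_M$, of measurable maps with finite-dimensional range. It is therefore Bochner integrable, and its translates are continuous in $L^1$.
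}\end{Remark}

Short sales and borrowing are excluded, so the proportions of wealth held in the risky assets lie in $\Pi=\{\pi\in\R_+^d:\sum_i\pi_i\le1\}$. Suppose that a position $\pi$ is left untouched while the log-prices move by $z$. Its log-return and its new proportions are
\[
\Lambda_\pi(z)=\log\Big(1+\sum_i\pi_i(e^{z_i}-1)\Big),\qquad \pi^z=\nabla\Lambda_\pi(z)\in\Pi .
\]
We have $(\pi^\zeta)^z=\pi^{\zeta+z}$, $|\Lambda_\pi(z)|\le|z|$, and
\begin{equation}\label{cocycle}
\Lambda_\pi(\zeta+z)=\Lambda_\pi(\zeta)+\Lambda_{\pi^\zeta}(z),\qquad W(y+\Lambda_\pi(z))\le W(y)M(z).
\end{equation}
The function $\Lambda_\pi$ is the cumulant generating function of a random vector with values in $\{0,e_1,\dots,e_d\}$. Hence each of its derivatives of order at least one is bounded, uniformly in $\pi$ and $z$.

The last assumption is used only to improve the rate for smooth utilities.

\vspace{2mm}

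\noindent {\bf (HJ)} \quad $F_t=F^0_t+F^1_t$, where $F^0_t$ and $F^1_t$ are nonnegative kernels, $\sup_tF_t^0(\R^d)<\infty$, and $F_t^1$ is carried by $\{|z|\le1\}$. For some $\beta\in(0,2)$ and all $t$ and $\pi$, the image of $F_t^1$ under $\Lambda_\pi$ has, on $\R\setminus\{0\}$, a density bounded by $C|x|^{-1-\beta}$.

\vspace{2mm}

When {\bf (HJ)} is not assumed, $F_t^1$ denotes the restriction of $F_t$ to $\{|z|\le1\}$ and $F^0_t=F_t-F^1_t$. In both cases $\int M\,dF_t^0\le C$.

\begin{Remark}{\rm
Assumption {\bf (HJ)} holds if the total jump intensity is bounded. It also holds if $F_t^1$ has a density bounded by $C|z|^{-d-\beta}$. Indeed, let $\pi_i>0$ be the largest coordinate of $\pi$. On the unit ball, $\partial_i\Lambda_\pi\ge\pi_i/C$ and $|\Lambda_\pi(z)|\le C\pi_i|z|$. Replace the variable $z_i$ by $x=\Lambda_\pi(z)$ and integrate out the other variables. The image density is at most $C\pi_i^{-1}(|x|/\pi_i)^{-1-\beta}\le C|x|^{-1-\beta}$. Thus the Merton, Kou, variance gamma, normal inverse Gaussian and CGMY models satisfy {\bf (HJ)}.
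}\end{Remark}

A \emph{continuous strategy} is a $\Pi$-valued process $(\pi_t)$, predictable in the filtration of $S$. Its wealth is $X=X_0\,\Ec(\int\sum_i\pi_{t,i}\,dS_t^i/S^i_{t-})$, where $X_0>0$. We call $Y=\log(X/X_0)$ its log-return, and put $y_0=\log X_0$. By It\^o's formula, the drift of $\phi(y_0+Y_t)$ is $\Lc_t^{\pi_t}\phi(y_0+Y_t)$, where
\[
\Lc_t^\pi\phi(y)=\Lc_t\big[\phi(y+\Lambda_\pi(\cdot))\big](0).
\]

An \emph{order flow} is a sequence $\tau$ of random times $0=\tau_0\le\tau_1\le\dots\le T$, independent of $S$, with $\tau_k\to T$. We call these times quotes. The Poisson flow with deterministic intensity $\lambda$, locally integrable on $[0,T)$, is the main case. If it has finitely many points, we complete the sequence with the value $T$.

A \emph{discrete strategy} chooses at $\tau_k$ a position $\pi_k\in\Pi$ that is a measurable function of $(\tau_j,S_{\tau_j})_{j\le k}$, and makes no trade until $\tau_{k+1}$. Thus
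\[
X_{\tau_{k+1}}=X_{\tau_k}\exp\Lambda_{\pi_k}(\ell_{\tau_{k+1}}-\ell_{\tau_k}),\qquad X_T=\lim_kX_{\tau_k}.
\]
Conditionally on $\tau$, this is the wealth of a continuous strategy.

\begin{Lemma}\label{lemmom}
For the log-return $Y$ of any strategy and any $y\in\R$,
\begin{equation}\label{mom}
\E\sup_{t\le T}W(y+Y_t)\le CW(y).
\end{equation}
For $t,r\ge0$ and $\|\varphi\|_M<\infty$,
\begin{equation}\label{dynkin}
\big|\E\varphi(\ell_{t+r}-\ell_t)-\varphi(0)\big|\le Cr\|\varphi\|_M .
\end{equation}
\end{Lemma}
{\bf Proof.} Let $Z=e^{\gamma Y}$ with $\gamma\in\{p,-q\}$. By It\^o's formula and {\bf (HL)}, $dZ=Z_-(dN+dK)$. Here $N$ is a local martingale with bounded jumps and $d\langle N\rangle\le C\,dt$. The process $K$ collects the drift and the jumps with $|z|>1$, and the compensator of its total variation grows at rate at most $C$. Hence $\E Z_t\le C$. After localization, the Burkholder--Davis--Gundy inequality gives
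\[
\E\sup Z\le C+C\,\E\Big(\sup Z\int_0^TZ_t\,dt\Big)^{1/2}\le C+\tfrac12\E\sup Z .
\]
This proves \eqref{mom}. Applied to investments in a single asset, it yields $\E\sup_rM(\ell_{t+r}-\ell_t)\le C$. Dynkin's formula is therefore valid for $\varphi$, and gives \eqref{dynkin}. \ep

\section{The investment problem and its dynamic programming equation}

Let $U:(0,\infty)\to\R$ be locally Lipschitz, and write $u(y)=U(e^y)$. For $s\in[1,2]$ we consider the following condition.

\vspace{2mm}

\noindent {\bf (HU)$_s$} \quad For some $A<\infty$, $|u(y)|+|u'(y)|\le AW(y)$ for almost every $y$. If $s>1$, then in addition $U$ is concave and continuously differentiable, and
\[
|u'(y+\xi)-u'(y)|\le AW(y)|\xi|^{s-1},\qquad y\in\R,\ |\xi|\le1 .
\]

The least such $A$ is denoted by $\|U\|_s$. Every increasing concave function with $|U(x)|\le A(x^p+x^{-q})$ satisfies {\bf (HU)$_1$}, because $0\le xU'(x)\le2(U(x)-U(x/2))$. This includes all the utilities of \cite{GPS}.

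Let $V^M$ be the supremum of $\E U(X_T)$ over continuous strategies, and $V^\tau$ the supremum over discrete strategies for the flow $\tau$. We write $V^\lambda$ for the Poisson flow with intensity $\lambda$, and $V^n$ when $\lambda$ is the constant $n$. By \eqref{mom}, all these values are at most $C\|U\|_sW(y_0)$ in absolute value.

\begin{Remark}\label{remrand}{\rm
Independent randomization does not increase a value, since by Fubini's theorem the random seed can be fixed without lowering the expected utility. In the same way, fixing the order flow gives $V^\tau\le V^M$.

If $\lambda\ge n$, the investor may retain a quote at time $t$ with probability $n/\lambda(t)$ and make no trade at the other quotes. The retained quotes form a Poisson flow of intensity $n$. Hence $V^n\le V^\lambda\le V^M$.
}\end{Remark}

For the rest of this section, $n\ge1$ is fixed and {\bf (HU)$_s$} holds with $\|U\|_s\le1$.

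\subsection{The value function for a constant intensity}

For a function $\phi$ on $[0,\infty)\times\R$, its expected value at the next quote, starting from the position $\pi$, is
\[
R^\pi\phi(t,y)=\int_0^\infty ne^{-nr}\,\E\,\phi\big(t+r,\,y+\Lambda_\pi(\ell_{t+r}-\ell_t)\big)\,dr .
\]
The operator $R^\pi$ is positive and commutes with translations in $y$. The position $\pi=0$ is cash. We construct the value function by the iteration used in \cite{GPS}.

\begin{Lemma}\label{lemv}
There is a Borel function $v$ on $[0,\infty)\times\R$ such that
\begin{equation}\label{DPE}
v=\sup_{\pi\in\Pi}R^\pi v,\qquad v(t,\cdot)=u\ \mbox{ for }t\ge T,\qquad v(0,y_0)\le V^n .
\end{equation}
It is locally Lipschitz in $y$, with $|v|+|v_y|\le CW$, and for all $t,y,\xi$,
\begin{equation}\label{second}
|v(t,y+\xi)+v(t,y-\xi)-2v(t,y)|\le CW(y)|\xi|^se^{a|\xi|}.
\end{equation}
\end{Lemma}
{\bf Proof.} Set $v_0=u$ and $v_{j+1}=\sup_\pi R^\pi v_j$. By induction on $j$,
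\begin{equation}\label{rep}
v_j(t,y)=\sup_Y\E\,u(y+Y).
\end{equation}
Here $Y$ ranges over the terminal log-returns of the discrete strategies that start with a quote at time $t$ and move to cash at the $j$-th following quote. This set does not depend on $y$. There is no measurability problem in the induction. Indeed, \eqref{rep} and \eqref{mom} show that $v_j$ is locally Lipschitz in $y$, with $|v_j|+|\partial_yv_j|\le CW$. So $R^\pi v_j$ is continuous in $\pi$, the supremum can be taken over a countable set, and Borel near-maximizers exist.

Since $v_1\ge R^0u=u$, the sequence $v_j$ increases. Its limit $v$ satisfies the same bounds, and \eqref{DPE} follows by monotone convergence.

The bound on $v_y$ gives \eqref{second} if $s=1$ or $|\xi|\ge1$. Let $s>1$ and $|\xi|\le1$. The second difference of each function $y\mapsto\E u(y+Y)$ is at least $-CW(y)|\xi|^s$, and this lower bound passes to the supremum.

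For the upper bound, note that wealth at the next quote is linear in the amounts held in cash and in the assets. Hence each $x\mapsto v_j(t,\log x)$ is concave, and so is the limit. Therefore
\[
v(t,y+\xi)+v(t,y-\xi)\le2v(t,y+\log\cosh\xi)\le2v(t,y)+CW(y)\xi^2 .
\]
\ep

\subsection{The cost of a suboptimal position}

Fix $\eps\in[n^{-1/2},1]$ and an even $C^\infty$ probability density $\chi$ supported in $[-1,1]$. Let $f=\chi_\eps*v$ be the convolution in $y$ with $\chi_\eps=\eps^{-1}\chi(\cdot/\eps)$. Since $\chi$ and $\chi''$ are even and $\int\chi''=0$, Lemma \ref{lemv} gives
\begin{equation}\label{fbounds}
|f-v|\le C\eps^sW,\qquad |f|+|f_y|\le CW,\qquad|f_{yy}|\le C\eps^{s-2}W .
\end{equation}
The function $f$ also satisfies \eqref{second}. The smoothed cost of taking the position $\pi$ is
\[
G(t,y,\pi)=f(t,y)-R^\pi f(t,y).
\]

\begin{Lemma}\label{lemG}
For all $t,y,\pi$, the function $Q(\zeta)=G(t,y,\pi^\zeta)$ is $C^2$ on $\R^d$. With $\kappa=C\eps^sW(y)$, it satisfies
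\begin{equation}\label{Qbounds}
0\le Q\le\kappa,\qquad|\nabla^2Q|\le\kappa,\qquad|\nabla Q|^2\le2\kappa Q .
\end{equation}
\end{Lemma}
{\bf Proof.} By \eqref{DPE}, $G(\cdot,\cdot,\pi)=\chi_\eps*(v-R^\pi v)\ge0$. By \eqref{cocycle} and \eqref{fbounds},
\begin{equation}\label{fnorm}
\|f(t,y+\Lambda_\pi(\cdot))\|_M\le C\eps^{s-2}W(y).
\end{equation}
So \eqref{dynkin} gives $|R^\pi f-R^0f|\le C\eps^{s-2}W/n\le C\eps^sW$ for every $\pi$. By \eqref{fbounds}, we also have $|R^\pi v-R^0v|\le C\eps^sW$. Hence
\[
v-R^\pi v=\sup_{\pi'}R^{\pi'}v-R^\pi v\le C\eps^sW,
\]
which proves the first bound.

Since $(\pi^\zeta)^z=\pi^{\zeta+z}$ and $\pi$ is arbitrary, it is enough to bound $\nabla^2Q(0)$. Put $\Lambda=\Lambda_\pi$, $Z=\ell_{t+r}-\ell_t$, and $D_k=\nabla^k\Lambda-\nabla^k\Lambda(0)$ for $k=1,2$. Then $|D_k(z)|\le C(|z|\wedge1)$. By \eqref{cocycle}, the integrand in $R^{\pi^\zeta}f$ is $f(t+r,y+\Lambda(\zeta+Z)-\Lambda(\zeta))$. Its first two derivatives in $\zeta$ are dominated by a multiple of $M(Z)$, so we may differentiate under the expectation. Its Hessian at $\zeta=0$ is
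\[
f_{yy}(t+r,y+\Lambda(Z))\,D_1(Z)D_1(Z)^\top+f_y(t+r,y+\Lambda(Z))\,D_2(Z).
\]
Treating $|Z|\le1$ and $|Z|>1$ separately, we see from \eqref{fbounds} that this differs from $f_y(t+r,y)D_2(Z)$ by at most
\[
C\eps^{s-2}W(y)\,M(Z)\frac{|Z|^2}{1+|Z|^2}.
\]
Apply \eqref{dynkin} to $D_2$ and to $M(z)|z|^2/(1+|z|^2)$, both of which vanish at $0$. The expected Hessian has norm at most $Cr\eps^{s-2}W(y)$. Integration in $r$ gives $|\nabla^2Q(0)|\le C\eps^{s-2}W(y)/n\le C\eps^sW(y)$.

Finally, $0\le Q(\zeta-\nabla Q(\zeta)/\kappa)\le Q(\zeta)-|\nabla Q(\zeta)|^2/(2\kappa)$, which is the third bound. \ep

\section{Rate of convergence in the illiquid market}

We can now state the main theorem.

\begin{Theorem}\label{main}
Let $s\in[1,2]$, and assume {\bf (HL)}, {\bf (HT)} and {\bf (HU)$_s$}. Let $n\ge1$, and let $\lambda$ be an intensity with $\lambda\ge n$ on $[0,T)$. Then
\begin{equation}\label{rate1}
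0\le V^M-V^\lambda\le C\,\|U\|_s\,(X_0^p+X_0^{-q})\;n^{-s/(s+1)}.
\end{equation}
If {\bf (HJ)} also holds, then
\begin{equation}\label{rate2}
0\le V^M-V^\lambda\le C\,\|U\|_s\,(X_0^p+X_0^{-q})\;n^{-s/2}.
\end{equation}
The constant $C$ does not depend on $U$, $X_0$, $\lambda$ or $n$.
\end{Theorem}

\begin{Remark}\label{remGPS}{\rm
For $s=1$, \eqref{rate1} gives the order $n^{-1/2}$ without {\bf (HJ)} and without concavity. In the setting of \cite{GPS}, take for $p$ and $-q$ the growth exponents of the utility, with $q=0$ if $U(0)>-\infty$. If the characteristics do not depend on time, the integrability conditions of \cite{GPS} imply {\bf (HL)} and {\bf (HT)}. So for the intensities $k\lambda$ with $\inf\lambda>0$, the convergence proved there has rate $O(k^{-1/2})$ under no further hypothesis.
}\end{Remark}

\begin{Remark}{\rm
Some regularity in time is necessary for a power rate. Let $dS/S=\mu(t)dt+dB$, where $B$ is a Brownian motion and $0\le\mu\le1$, and let $U=\log$. A strategy loses $\frac12\E\int_0^T(\pi_t-\mu(t))^2dt$. At intensity $n$, there is no quote in $[t,t+1/n]$ with probability $1/e$. On that event the mean square of $\pi_{t+1/n}-\pi_t$ is at most $C/n$. Hence, for some $c>0$,
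\[
V^M-V^n\ge c\int_0^{T-1/n}|\mu(t+1/n)-\mu(t)|^2dt-C/n .
\]
For measurable $\mu$, the right side need not be $O(n^{-\theta})$ for any $\theta>0$.
}\end{Remark}

The proof has three steps. They use only {\bf (HL)} and {\bf (HU)$_s$}, and the other assumptions enter through the quantity
\[
\vartheta=\begin{cases}0&\mbox{if {\bf (HJ)} holds},\\ 1/(n\eps)&\mbox{if {\bf (HT)} holds and {\bf (HJ)} does not},\\ \log(2/\eps)/(n\eps)&\mbox{otherwise.}\end{cases}
\]

\vspace{2mm}

\noindent {\bf Step 1}: we construct the smoothing kernel. Without jumps, a density proportional to $1/\cosh(4a\xi/\eps)$ would do. A jump larger than $\eps$ carries the peak of this density into its tail. We therefore add wider copies of it, just high enough to cover the displaced peak.

\begin{Lemma}\label{lemker}
There is a constant $C_1$ with the following property. If $\eps\le1$ and $n\eps^2\ge C_1$, there are an even smooth probability density $\rho$ and a decomposition
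\[
\rho(\xi-x)=\rho_1(\xi,x)+\rho_2(\xi,x),\qquad\rho_1,\rho_2\ge0,
\]
such that, for all $\xi,x,t,\pi$,
\begin{gather}
\eps|\rho'(\xi)|+\eps^2|\rho''(\xi)|\le C\rho(\xi),\label{K1}\\
|\rho_1(\xi,x)-\rho(\xi)|\le C\rho(\xi)\,\big(1\wedge|x|/\eps\big),\label{K2}\\
|\rho_1(\xi,x)-\rho(\xi)+x\rho'(\xi)|\le C\rho(\xi)\,x^2/\eps^2,\label{K3}\\
\int\rho_2(\xi,\Lambda_\pi(z))\,F^1_t(dz)\le\frac n8\,\rho(\xi),\label{K4}\\
\int e^{a|\xi|}\rho(\xi)\,d\xi\le C,\qquad\int|\xi|^se^{a|\xi|}\rho(\xi)\,d\xi\le C(\eps^s+\vartheta).\label{K5}
\end{gather}
\end{Lemma}
{\bf Proof.} Let $r_j=2^j\eps$ for $0\le j\le J$, where $J$ is the first index with $r_J\ge1$. Put $\psi_j(\xi)=1/\cosh(4a\xi/r_j)$. For $1\le l\le J$, let $\nu_l^{t,\pi}$ be the image of $F^1_t$ under $\Lambda_\pi$, restricted to the shell $\{r_{l-1}<|x|\le r_l\}$. Set
\[
m_l=\eps^{-1}\sup_{t,\pi,x}\nu_l^{t,\pi}([x,x+\eps]).
\]
Since $|\Lambda_\pi(z)|\le|z|$, we have $m_l\le\bar F(r_{l-1})/\eps\le C/(\eps r_l^2)$. It follows that
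\begin{equation}\label{msum}
\sum_lm_lr_l\le\frac C{\eps^2},\qquad\frac1n\sum_lm_lr_l^{1+s}\le C(\eps^s+\vartheta).
\end{equation}
To check the second bound, note that $r_l^{1+s}\le2r_l^2$. The sum $\sum_lr_l^2\bar F(r_{l-1})$ is always at most $CJ\le C\log(2/\eps)$, and under {\bf (HT)} it is at most $C$. Under {\bf (HJ)} we use instead $m_l\le Cr_l^{-1-\beta}$, which gives
\[
\sum_lm_lr_l^{1+s}\le C\eps^{s-2}\sum_lr_l^{2-\beta}\le Cn\eps^s .
\]

Let $\gamma_0=1/\eps$ and $\gamma_l=C_2m_l/n$ for $l\ge1$, where $C_2$ is chosen below. By \eqref{msum}, we have $1\le\sum_j\gamma_jr_j\le2$ if $C_1$ is large enough in terms of $C_2$. Define
\[
\rho=\frac1Z\sum_{j=0}^J\gamma_j\psi_j,\qquad\rho_2(\xi,x)=\frac1Z\sum_{j=0}^J\gamma_j\psi_j(\xi-x)1_{\{|x|>r_j\}} .
\]
The normalizing constant $Z$ lies between two positive numbers that depend only on $a$.

For $|x|\le r_j$ and $k\le2$ we have $|\psi_j^{(k)}(\xi-x)|\le Cr_j^{-k}\psi_j(\xi)$. This gives \eqref{K1}. We check \eqref{K2} and \eqref{K3} term by term. If $|x|\le r_j$, they follow from Taylor's formula. If $|x|>r_j$, the $j$-th term is absent from $\rho_1$, and they follow from $|x|/\eps\ge1$. Since $r_j\le2$, we have $\int|\xi|^ke^{a|\xi|}\psi_j\,d\xi\le Cr_j^{1+k}$ for $0\le k\le2$. Together with \eqref{msum}, this gives \eqref{K5}.

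It remains to prove \eqref{K4}. For $x$ in the $l$-th shell, only the indices $j<l$ contribute to $\rho_2$. For these, $r_j\le r_l/2$ and $|x|\le r_l$, so
\[
\psi_j(\xi-x)\le2e^{-2a|\xi-x|/r_j}\,e^{-4a|\xi-x|/r_l}\le Ce^{-2a|\xi-x|/r_j}\,\psi_l(\xi).
\]
Cutting the line into intervals of length $\eps\le r_j$, we obtain
\[
\int\psi_j(\xi-x)\,\nu_l^{t,\pi}(dx)\le C_3\,r_j\,m_l\,\psi_l(\xi),
\]
where $C_3$ depends only on $a$. The left side of \eqref{K4} is therefore at most
\[
\frac{C_3}Z\Big(\sum_j\gamma_jr_j\Big)\sum_{l\ge1}m_l\psi_l(\xi)\le\frac{2C_3}{C_2}\,n\rho(\xi).
\]
We take $C_2=16C_3$. \ep

\vspace{2mm}

\noindent {\bf Step 2}: we bound the generator of the cost by the cost itself. Assume $\|U\|_s\le1$, and let $g=\rho*f$, the convolution being in $y$. The density $\rho$ is even, so \eqref{second}, \eqref{fbounds}, \eqref{fnorm} and \eqref{K5} give
\begin{equation}\label{gbounds}
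|g-v|\le C(\eps^s+\vartheta)W,\qquad\|g(t,y+\Lambda_\pi(\cdot))\|_M\le C\eps^{s-2}W(y).
\end{equation}
Moreover $R^\pi g\le g$ for every $\pi$. Fix $y$ and $\pi$, write $\Lambda=\Lambda_\pi$, and define
\begin{equation}\label{Gamma}
\Gamma(t,\zeta)=(g-R^{\pi^\zeta}g)(t,y+\Lambda(\zeta))=\int\rho(\xi-\Lambda(\zeta))\,G(t,y+\xi,\pi^\zeta)\,d\xi .
\end{equation}
This is the cost of the position after the log-prices have moved by $\zeta$. The operator $\Lc_t$ acts on it in the variable $\zeta$.

\begin{Lemma}\label{lemkey}
If $C_1$ is large enough, $\eps\le1$ and $n\eps^2\ge C_1$, then for all $t,y,\pi$,
\[
\Lc_t\Gamma(t,0)\le\frac n2\,\Gamma(t,0)+C\eps^sW(y).
\]
\end{Lemma}
{\bf Proof.} By \eqref{Qbounds}, \eqref{K1} and \eqref{K5}, we may apply $\Lc_t$ under the integral in \eqref{Gamma}. Fix $\xi$, and put
\[
P(\zeta)=\rho(\xi-\Lambda(\zeta)),\qquad P_i(\zeta)=\rho_i(\xi,\Lambda(\zeta)),\qquad Q(\zeta)=G(t,y+\xi,\pi^\zeta).
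\]
Then $P=P_1+P_2$, and \eqref{Qbounds} holds with $\kappa=C\eps^sW(y+\xi)$. Let
\[
K=\eps^{-2}Q(0)+\kappa .
\]
The third bound in \eqref{Qbounds} gives $|\nabla Q(0)|\le\eps K$. By \eqref{K1} and the product rule,
\[
|\nabla(PQ)(0)|+|\nabla^2(PQ)(0)|\le CK\rho(\xi).
\]
Hence the drift, the diffusion and the measure $F_t^0$ together contribute at most $CK\rho(\xi)+\kappa\int P\,dF_t^0$ to $\Lc_t(PQ)(0)$.

We turn to $F^1_t$, and let $|z|\le1$. We have $|\Lambda(z)|\le|z|$ and $|\Lambda(z)-z\cdot\nabla\Lambda(0)|\le C|z|^2$. So \eqref{K1}--\eqref{K3} imply
\begin{align*}
|P_1(z)-P(0)|&\le C\rho(\xi)\,(1\wedge|z|/\eps),\\
|P_1(z)-P(0)-z\cdot\nabla P(0)|&\le C\rho(\xi)\,|z|^2/\eps^2 .
\end{align*}
Also $|Q(z)-Q(0)|\le\eps K|z|+\kappa|z|^2$. Therefore
\begin{align*}
P_1(z)Q(z)-P(0)&Q(0)-z\cdot\nabla(PQ)(0)\\
={}&Q(0)\big[P_1(z)-P(0)-z\cdot\nabla P(0)\big]\\
&+P(0)\big[Q(z)-Q(0)-z\cdot\nabla Q(0)\big]\\
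&+\big[P_1(z)-P(0)\big]\big[Q(z)-Q(0)\big]\ \le\ CK\rho(\xi)|z|^2 .
\end{align*}
For the remaining term, \eqref{Qbounds} gives $Q(z)\le2Q(0)+\kappa|z|^2$. By \eqref{K4},
\[
\int P_2Q\,dF_t^1\le\frac n4\,\rho(\xi)Q(0)+\kappa\int P(z)|z|^2F_t^1(dz).
\]
Adding these bounds, we find a constant $C_4$, independent of $C_1$, such that
\begin{align*}
\Lc_t(PQ)(0)\le{}&\Big(\frac{C_4}{\eps^2}+\frac n4\Big)\rho(\xi)Q(0)+C\kappa\rho(\xi)\\
&+\kappa\int\rho(\xi-\Lambda(z))\big(F_t^0(dz)+|z|^2F_t^1(dz)\big).
\end{align*}
Take $C_1\ge4C_4$ and integrate in $\xi$. The first term gives at most $\frac n2\Gamma(t,0)$. By \eqref{cocycle} and \eqref{K5},
\[
\int W(y+\xi)\rho(\xi-\Lambda(z))\,d\xi\le CW(y)M(z),
\]
so the other two terms give at most $C\eps^sW(y)$. \ep

\vspace{2mm}

\noindent {\bf Step 3}: an exponential average in time, at half the rate of the order flow, turns $g$ into an approximate supersolution of the continuous problem. A verification argument then gives the following estimate.

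\begin{Proposition}\label{propgen}
Assume {\bf (HL)} and {\bf (HU)$_s$}. For all $n\ge1$ and $\eps\in[n^{-1/2},1]$,
\[
V^M-V^n\le C\,\|U\|_s\,W(y_0)\,\big(\eps^s+\eps^{s-2}\omega(n)+\vartheta\big).
\]
\end{Proposition}
{\bf Proof.} By homogeneity we may assume $\|U\|_s\le1$. We may also assume $n\eps^2\ge C_1$, where $C_1\ge1$. Indeed, if $\sqrt{C_1}\,\eps\le1$ we replace $\eps$ by this number. Otherwise the claim follows from $V^M-V^n\le CW(y_0)$.

Fix $y$ and $\pi$, and let $\bar g(t,\zeta)=g(t,y+\Lambda_\pi(\zeta))$. By \eqref{cocycle},
\[
w(t,\zeta):=\bar g(t,\zeta)-\Gamma(t,\zeta)=\int_t^\infty ne^{-n(r-t)}\,\E\,\bar g(r,\zeta+\ell_r-\ell_t)\,dr .
\]
For $\|\varphi\|_M<\infty$, Dynkin's formula for the time-reversed increments of $\ell$ reads
\[
\E\varphi(\ell_r-\ell_t)=\varphi(0)+\int_t^r\E\,\Lc_{t'}\varphi(\ell_r-\ell_{t'})\,dt' .
\]
Since $\Lc_t$ commutes with translations, $w(\cdot,0)$ is absolutely continuous, and
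\[
\partial_tw(t,0)+\Lc_tw(t,0)+n\Gamma(t,0)=0\qquad\mbox{for a.e. }t .
\]
Now $\Lc_r^\pi g(r,y)=\Lc_rw(r,0)+\Lc_r\Gamma(r,0)$. By Lemma \ref{lemkey}, for a.e. $r$,
\begin{equation}\label{preavg}
\Lc_r^\pi g(r,y)\le-\partial_rw(r,0)-\frac n2\big(g(r,y)-w(r,0)\big)+C\eps^sW(y).
\end{equation}

Put $k_t(r)=\frac n2e^{-n(r-t)/2}$ and
\[
\Phi(t,y)=\int_t^\infty k_t(r)\,g(r,y)\,dr,\qquad\mbox{so that}\qquad\partial_t\Phi=\frac n2(\Phi-g).
\]
Multiply \eqref{preavg} by $k_t(r)$ and integrate over $r>t$. The terms containing $w$ form the derivative $-\partial_r(k_tw)$. Since $w(t,0)\le g(t,y)$, we get
\[
\int_t^\infty k_t(r)\Lc_r^\pi g(r,y)\,dr\le\frac n2\big(w(t,0)-\Phi(t,y)\big)+C\eps^sW(y)\le-\partial_t\Phi(t,y)+C\eps^sW(y).
\]
We replace $\Lc^\pi_r$ by $\Lc_t^\pi$, using \eqref{gbounds} and the definition of $\delta$. For all $t,y,\pi$ this gives
\begin{equation}\label{super}
(\partial_t+\Lc_t^\pi)\Phi(t,y)\le CW(y)\Big(\eps^s+\eps^{s-2}\int_t^\infty k_t(r)\delta(t,r)\,dr\Big).
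\end{equation}

The function $\Phi$ is smooth in $y$, and it is locally Lipschitz in $t$ together with its $y$-derivatives. So It\^o's formula applies to $\Phi(t,y_0+Y_t)$, where $Y$ is the log-return of any continuous strategy. Since $|\Phi|\le CW$, \eqref{mom} allows us to remove the localization. From \eqref{super},
\[
\E\,\Phi(T,y_0+Y_T)\le\Phi(0,y_0)+CW(y_0)\big(\eps^s+\eps^{s-2}\omega(n)\big).
\]

It remains to compare $\Phi$ with $v$ at both ends. By \eqref{DPE} and \eqref{gbounds}, $\Phi(T,\cdot)\ge u-C(\eps^s+\vartheta)W$. An exponential time of rate $n/2$ is a geometric sum of exponential times of rate $n$, so
\[
\Phi=\sum_{j\ge1}2^{-j}(R^0)^jg\le g .
\]
Hence $\Phi(0,y_0)\le V^n+C(\eps^s+\vartheta)W(y_0)$. Taking the supremum over strategies completes the proof. \ep

\vspace{2mm}

\noindent {\bf Proof of Theorem \ref{main}.} By Remark \ref{remrand}, $0\le V^M-V^\lambda\le V^M-V^n$. Under {\bf (HT)}, $\eps^{s-2}\omega(n)\le C\eps^s$ whenever $\eps\ge n^{-1/2}$. Proposition \ref{propgen} with $\eps=n^{-1/(s+1)}$ gives \eqref{rate1}. Under {\bf (HJ)} we have $\vartheta=0$, and the choice $\eps=n^{-1/2}$ gives \eqref{rate2}. \ep

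\vspace{2mm}

We close this section with order flows that need not be Poisson, or whose intensity has no useful lower bound. The expected wait for the next quote, integrated over $[0,T]$, is
\[
h(\tau)=\frac12\,\E\sum_k(\tau_{k+1}-\tau_k)^2 .
\]

\begin{Theorem}\label{general}
Assume {\bf (HL)} and {\bf (HU)$_1$}. Then $V^\tau\to V^M$ along any sequence of order flows with $h(\tau)\to0$. If {\bf (HT)} also holds, then every order flow satisfies
\[
0\le V^M-V^\tau\le C\,\|U\|_1\,(X_0^p+X_0^{-q})\;h(\tau)^{1/4}.
\]
\end{Theorem}
{\bf Proof.} Assume $\|U\|_1\le1$ and write $h=h(\tau)$. We claim that, for every $n\ge1$,
\begin{equation}\label{transfer}
V^n-V^\tau\le CW(y_0)\sqrt{nh}.
\end{equation}

By Remark \ref{remrand} the investor may randomize. She generates a fictitious Poisson flow of intensity $n$. At each real quote $\tau_k$, she also draws a path on $[\tau_{k-1},\tau_k]$ from the conditional law of $\ell$ given its values at the two endpoints. The increments of $\ell$ are independent, so the resulting path has the law of $\ell$, is independent of both flows, and agrees with $\ell$ at the real quotes. Her terminal wealth involves prices only at these quotes, so we may identify this path with $\ell$.

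Take any discrete strategy for the fictitious flow, with proportions $(\pi_t)$. At each real quote the investor copies its current proportions. Her own proportions $\pi'_t$ then equal $\pi_t$ outside the set $I$, which is the union of the intervals from a fictitious quote to the next real one. We have $\E|I|\le nh$.

Condition on both flows. Let $Y^0$ be the log-return of $\pi1_{I^c}$, and let $Y^1$ be that of either $\pi1_I$ or $\pi'1_I$. The log-return of $\pi$, or of $\pi'$, is then $Y^0+Y^1$. Put
\[
A_t=W(y_0+Y^0_t)\,W(Y^1_t),\qquad A'_t=A_t\,\frac{(Y^1_t)^2}{1+(Y^1_t)^2}.
\]
By It\^o's formula, the drift of $A$ is at most $CA$, and the drift of $A'$ is at most $CA'+C1_IA$. Hence $\E A_t\le CW(y_0)$ and $\E A'_T\le CW(y_0)|I|$. By {\bf (HU)$_1$},
\[
|u(y_0+Y^0_T+Y^1_T)-u(y_0+Y^0_T)|\le C\sqrt{A_TA'_T}.
\]
By the Cauchy--Schwarz inequality, the conditional expected utilities of $\pi$ and $\pi'$ differ by at most $CW(y_0)|I|^{1/2}$. Averaging over the flows proves \eqref{transfer}.

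We combine \eqref{transfer} with Proposition \ref{propgen}. For the first assertion, let $h\to0$, then $n\to\infty$ using Remark \ref{remHT}, and finally $\eps\to0$. For the second, which is trivial if $h>1$, take $n=h^{-1/2}$ and $\eps=n^{-1/2}$. \ep

\begin{Remark}{\rm
The first assertion contains Theorem 4.1 of \cite{GPS}, with time-dependent characteristics. The model there has no fixed jump times and has the moments required in {\bf (HL)}, integrated in time. A deterministic, continuous and strictly increasing change of time therefore puts it under {\bf (HL)}. If $\int_t^r\lambda_k\to\infty$ for all $t<r<T$, the largest gap between quotes tends to zero in probability, and so $h\to0$ in the new clock. The exponent $1/4$ is the one obtained in \cite{JPR} for controlled diffusions on deterministic grids. We do not claim that it is optimal.
}\end{Remark}

\section{Example: a jump diffusion in which the rate is attained}

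Let $d=1$ and
\[
S=\Ec(L),\qquad L_t=B_t+N_t-t/2,
\]
where $B$ is a Brownian motion and $N$ is an independent Poisson process of rate one. This market satisfies the assumptions of \cite{GPS}, as well as {\bf (HL)}, {\bf (HT)} and {\bf (HJ)}. We take $p=1/2$, $q=0$ and $X_0=3/4$.

\begin{Theorem}\label{sharp}
There is $T_0>0$ such that the following holds for $0<T\le T_0$. Let $(\lambda_n)$ be intensities with $\lambda_n\le Kn$ on $[0,T/2]$, for some constant $K$.

\noindent {\rm (i)} For $U(x)=\min(x,1)$, there is $c>0$ such that $V^M-V^{\lambda_n}\ge cn^{-1/2}$ for all large $n$.

\noindent {\rm (ii)} For each $s\in[1,2]$, there are $c>0$ and utilities $U_n$ with $\|U_n\|_s\le1$ for which $V^M-V^{\lambda_n}\ge cn^{-s/2}$ for all large $n$. The $U_n$ can be chosen smooth, strictly increasing and strictly concave, and to satisfy the Inada conditions.
\end{Theorem}

Thus \eqref{rate2} is optimal for every $s\in[1,2]$, even among the utilities of \cite{GPS}. The statement in (ii) is a worst-case one, since the utility depends on $n$.

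We first identify the best continuous strategy for $U(x)=\min(x,1)$. A jump doubles the price, so the amount $1-x$ in the asset takes the wealth $x$ exactly to $1$. Since borrowing is excluded, the candidate amount is
\[
\sigma(x)=\min(x,1-x),\qquad0\le x\le1 .
\]

\begin{Lemma}\label{lemgap}
Let $T$ be small enough and $U(x)=\min(x,1)$. For any strategy, let $\alpha_t=\pi_tX_{t-}$ be the amount held in the asset, and let $\theta=\inf\{t:X_t\ge1\}$. Then
\[
V^M-\E U(X_T)\ge\frac14\,\E\int_0^{T\wedge\theta}|\alpha_t-\sigma(X_t)|\,dt .
\]
\end{Lemma}
{\bf Proof.} We assume $T\le1$, and the constants in this proof are absolute. Let $\hat X^x$ solve $d\hat X=\sigma(\hat X_-)dL$ from $x\in(0,1]$. It stays in $(0,1]$, and it is the wealth of a continuous strategy. Since $\sigma$ is Lipschitz and $\hat X^1\equiv1$, Gronwall's lemma gives, for $t\le T$,
\begin{equation}\label{sde}
\|\hat X^x_t-\hat X_t^{x'}\|_{L^2}\le C|x-x'|,\quad\|1-\hat X^x_t\|_{L^2}\le C(1-x),\quad\|\hat X_t^x-x\|_{L^2}\le C\sqrt t\,\sigma(x).
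\end{equation}
Put $\Psi(t,x)=\E\hat X_t^x$ for $x\le1$, and $\Psi=1$ for $x\ge1$. Then $V^M\ge\Psi(T,X_0)$ and $\Psi(0,\cdot)=U$. For $x\le1$,
\begin{equation}\label{Psit}
\Psi(t,x)=x+\frac12\int_0^t\E\,\sigma(\hat X^x_r)\,dr .
\end{equation}

In particular $\Psi$ is Lipschitz. We claim that it is $C^{1,2}$ for $t>0$ and $0<x<1$, and that
\begin{equation}\label{pde}
\Psi_t=H(\sigma(x)),\qquad H(\alpha):=\tfrac12\alpha^2\Psi_{xx}-\tfrac12\alpha\Psi_x+\Psi(t,x+\alpha)-\Psi(t,x).
\end{equation}
Indeed, restrict $x$ to a compact subinterval of $(0,1)$, and regard $\Psi(t,x+\sigma(x))$ as a given source term. Then \eqref{pde} is a linear, uniformly parabolic equation with Lipschitz coefficients and source. With the continuous boundary data $\Psi$, it has a classical solution \cite[Chapter 3]{F}. This solution equals $\Psi$, by the Feynman--Kac formula and the Markov property at the first jump or exit.

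Next we show that, for $0<x<1$,
\begin{equation}\label{Psibounds}
|\Psi_x-1|\le CT,\qquad x|\Psi_{xx}|\le C\sqrt T .
\end{equation}
The first bound follows from \eqref{sde} and \eqref{Psit}, which also give $|\Psi_t-\sigma/2|\le C\sqrt T\sigma$. Inserting both in \eqref{pde}, we find $\sigma|\Psi_{xx}|\le C\sqrt T$. This settles the case $x\le1/2$.

For $x\ge1/2$ we need a finer estimate. Write $\sigma(x)=1-x-k(x)$, with $k(x)=(1-2x)^+$. Solving \eqref{Psit} as a linear equation in $t$ gives
\[
\Psi=1-e^{-t/2}(1-x)-\phi,\qquad\phi(t,x)=\frac12\int_0^te^{-(t-r)/2}\,\E\,k(\hat X_r^x)\,dr .
\]
On $[0,1]$ we have $|k(x)-k(x')|\le4|x-x'|(2-x-x')$. By \eqref{sde} and the Cauchy--Schwarz inequality, for $1/2\le x<1$,
\[
|\phi|+|\phi_t|\le C\sqrt T(1-x)^2,\qquad|\phi_x|\le CT(1-x).
\]
In this range, \eqref{pde} becomes $\phi_t=\frac12(1-x)^2\phi_{xx}-\frac12(1-x)\phi_x-\phi$. Hence $|\Psi_{xx}|=|\phi_{xx}|\le C\sqrt T$, and \eqref{Psibounds} is proved.

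For $0<\alpha<x<1$ with $\alpha\ne\sigma(x)$, \eqref{Psibounds} gives
\[
\big|H'(\alpha)-1_{\{\alpha<\sigma(x)\}}+\tfrac12\big|\le C\sqrt T .
\]
For small $T$, it follows that $H(\alpha)-\Psi_t\le-\frac14|\alpha-\sigma(x)|$ for all $\alpha\in[0,x]$. Apply It\^o's formula to $\Psi(T-t,X_t)$ until $X$ leaves $(1/j,1-1/j)$, and let $j\to\infty$. The stopped value converges to $1$ if $\sup_{t\le T}X_t\ge1$, and to $U(X_T)$ otherwise. In both cases the limit is at least $U(X_T)$. The exit times increase to $\theta$ on $\{\theta\le T\}$, by the quasi-left-continuity of $X$. Since $\Psi$ is bounded,
\[
\E U(X_T)\le\Psi(T,X_0)-\frac14\,\E\int_0^{T\wedge\theta}|\alpha_t-\sigma(X_t)|\,dt .
\]
\ep

\vspace{2mm}

\noindent {\bf Proof of Theorem \ref{sharp}.} (i) Consider any discrete strategy for the intensity $\lambda_n$. Fix $t\in[1/n,T/2]$, and put $t'=t-1/n$ and $Z_r=S_r/S_{t'}-1$. Define the events
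\begin{gather*}
E_1=\Big\{\sup_{r\le t'}|X_r-\tfrac34|\le\tfrac18\Big\},\qquad E_2=\{\mbox{no quote in }(t',t]\},\\
E_\pm=\Big\{\sup_{t'\le r\le t}|Z_r|\le\tfrac1{16},\ \ \pm Z_t\ge n^{-1/2}\Big\}.
\end{gather*}
For every strategy, $\E\sup_{r\le T}|X_r-X_0|^2\le CT$, so $\P(E_1)\ge1/2$ if $T$ is small. Also $\P(E_2)\ge e^{-K}$. The probabilities $\P(E_\pm)$ do not depend on $t$, and they converge to $\P(B_1\ge1)>1/8$. The history up to $t'$, the event $E_2$ and the process $(Z_r)_{r\ge t'}$ are independent.

Let $\alpha'$ be the amount held just after $t'$, and let $D=\alpha'+X_{t'}-1$. On $E_1$ we have $\alpha'\le1$ and $|D|+\alpha'\ge1/8$. On $E_1\cap E_2\cap E_\pm$, the wealth $X_r=X_{t'}+\alpha'Z_r$ stays in $(1/2,1)$ for $r\in[t',t]$. So $t<\theta$ and, almost surely,
\[
\alpha_t-\sigma(X_t)=D+2\alpha'Z_t .
\]
Choose the sign $\pm$ to be that of $D$, which is known at time $t'$. Then
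\[
|D+2\alpha'Z_t|\ge|D|+2\alpha'n^{-1/2}\ge n^{-1/2}/8 .
\]
For large $n$, this happens with probability at least $e^{-K}/16$. We integrate over $t\in[1/n,T/2]$ and apply Lemma \ref{lemgap}.

(ii) Let $u(y)=\min(e^y,1)$ and $\eps=\eta n^{-1/2}$, where $\eta\in(0,1)$ is a constant. Define $U_n(e^y)=u_n(y)$ by
\[
u_n(y)=\eps^{s-1}\big[(\chi_\eps*u)(y)+\eps e^{y/2}\big].
\]
Up to the factor $\eps^{s-1}$, the function $U_n$ is an average of dilations of $\min(x,1)$, plus $\eps\sqrt x$. It is therefore smooth, strictly increasing and strictly concave, and it satisfies the Inada conditions. The bounds $|u_n|+|u_n'|\le C\eps^{s-1}W$ and $|u_n''|\le C\eps^{s-2}W$ imply $\|U_n\|_s\le C$.

Finally, $|\eps^{1-s}u_n-u|\le C\eps W$. By \eqref{mom} and part (i), the loss for $U_n$ is at least $\eps^{s-1}(c-C\eta)n^{-1/2}$. We choose $\eta$ so that $C\eta\le c/2$, and divide $U_n$ by a constant to obtain $\|U_n\|_s\le1$. \ep

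\end{document}
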